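\documentclass{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof of Point SAGA\\ for Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Chen, Li, Xie and Zhang proved that Point SAGA finds the saddle point of an
average of $n$ smooth, strongly convex-concave functions in
$\mathcal{O}((n+\kappa\sqrt n)\log(1/\epsilon))$ iterations, where $\kappa$ is the
condition number. We give a short proof of their theorem, with the same assumptions,
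step size, Lyapunov function and contraction factor. The proof consists of one
inequality, valid for each value of the sampled index, and one exact average. It needs
no estimate for the proximal operator. It also avoids the inequality for smooth convex
functions on which the shortest earlier analysis of Point SAGA rests, and which fails for
saddle-point problems. On a quadratic example, every step of the proof is an equality.
\end{abstract}

\section{Introduction}

The subject of this paper is the finite-sum problem
\begin{equation}\label{prob}
  \min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),
\end{equation}
whose components are smooth, strongly convex in $x$ and strongly concave in $y$, with
condition number $\kappa$.

Palaniappan and Bach~\cite{pb} showed that the variance reduced methods SVRG and SAGA
solve \eqref{prob} in $\mathcal{O}((n+\kappa^2)\log(1/\epsilon))$ iterations. They also
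showed that a catalyst outer loop replaces $\kappa^2$ by $\kappa\sqrt n$, at the price of
a logarithmic factor. Luo, Chen, Li, Xie and Zhang~\cite{luo} removed both the loop and
the factor by extending Defazio's Point SAGA~\cite{defazio} from minimization to
\eqref{prob}. Their main result \cite[Theorem~2]{luo} says that an explicit Lyapunov
function contracts in expectation at every step. Like Defazio's, their proof goes through
two strengthened forms of firm non-expansiveness. Condat and Richt\'arik~\cite{cr} later
found a much shorter analysis for minimization, but it uses an inequality that is false for
saddle functions.

In this paper, we prove the theorem of Luo et al.\ directly from monotonicity and Lipschitz
continuity. We square the equation that defines the proximal step, as in \cite{cr}. We
then observe that this square dominates, with exactly the right weights, the part of the
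Lyapunov function that the step has changed. The new iterate therefore drops out before any
expectation is taken, and it only remains to average $n$ explicit numbers.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:method} recalls the
algorithm and compares our argument with earlier ones. Section~\ref{sec:conv} states the
theorem and shows that it is sharp, Section~\ref{sec:ext} gives two further uses of the
argument, and Section~\ref{sec:concl} concludes. The proofs are in the appendices;
Appendices~\ref{app:mono} and~\ref{app:main} form the entire proof of the main theorem.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $z=(x,y)$, use the Euclidean norm, and denote the gradient operator of $f_i$ by
$g_i(z)=(\partial_x f_i(z),-\partial_y f_i(z))$. The assumptions are those of \cite{luo}.

\begin{asm}\label{asm:strong}
There is $\mu>0$ such that, for all $i$ and all $x,x',y,y'$,
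\begin{align*}
 f_i(x',y)&\ge f_i(x,y)+\ip{\partial_x f_i(x,y)}{x'-x}+\tfrac{\mu}{2}\|x'-x\|^2,\\
 f_i(x,y')&\le f_i(x,y)+\ip{\partial_y f_i(x,y)}{y'-y}-\tfrac{\mu}{2}\|y'-y\|^2 .
\end{align*}
\end{asm}

\begin{asm}\label{asm:lip}
Every $\nabla f_i$, equivalently every $g_i$, is $L$-Lipschitz continuous.
\end{asm}

Let $\kappa=L/\mu$, and let $z^*$ be the saddle point of $f$, so that
$\sum_i g_i(z^*)=0$. For $\gamma>0$ and $w=(p,q)$, the point $\prox_{f_i}^\gamma(w)$ is
the saddle point of $f_i(x,y)+\frac1{2\gamma}\|x-p\|^2-\frac1{2\gamma}\|y-q\|^2$. The
gradient of this function vanishes there, which means that
\begin{equation}\label{eq:prox}
  z=\prox_{f_i}^\gamma(w)\quad\text{satisfies}\quad z+\gamma g_i(z)=w .
\end{equation}
Nothing else about the proximal operator will be used. Assumption~\ref{asm:strong} enters
through the following classical fact, whose proof is recalled in Appendix~\ref{app:mono}.

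\begin{lem}[monotonicity~\cite{rock}]\label{lem:mono}
Under Assumption~\ref{asm:strong},
$\ip{g_i(z')-g_i(z)}{z'-z}\ge\mu\|z'-z\|^2$ for all $i$, $z$ and $z'$.
\end{lem}

\section{Methodology}\label{sec:method}

\subsection{Point SAGA for saddle point problems}

Algorithm~\ref{alg} is the method of \cite{luo}, with the two blocks of variables written
as one vector. By \eqref{eq:prox}, its iterates satisfy
\begin{equation}\label{eq:iter}
  z^{k+1}+\gamma g_j(z^{k+1})=z^k+\gamma\big(g_j(z_j^k)-\bar g^k\big).
\end{equation}

\begin{algorithm}[ht]
\caption{Point SAGA \cite{defazio,luo}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $z^0$ and a step size $\gamma>0$; set $z_i^0=z^0$ for all $i$
\FOR{$k=0,1,2,\dots$}
\STATE Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE $\bar g^k=\frac1n\sum_{i=1}^n g_i(z_i^k)$
\STATE $z^{k+1}=\prox_{f_j}^\gamma\big(z^k+\gamma(g_j(z_j^k)-\bar g^k)\big)$
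\STATE $z_j^{k+1}=z^{k+1}$, and $z_i^{k+1}=z_i^k$ for $i\ne j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to other analyses}

The form of the Lyapunov function comes from Defazio~\cite{defazio}, who credits Hofmann et
al.~\cite{hofmann}. Luo et al.\ follow his plan. They first prove two inequalities for
the proximal operator \cite[Lemma~2 and Theorem~1]{luo}. The first bounds the new distance
to $z^*$ by an inner product. This is split into three parts, which are handled by
unbiasedness, a variance bound and the second inequality. The outcome is then combined with
a recursion for the expected error of the stored gradients.

The shortest earlier analysis that we know, and the closest to ours, is that of Condat and
Richt\'arik~\cite{cr}. It treats convex minimization, with any step size and with
minibatches. The idea of squaring \eqref{eq:iter} around the solution is taken from their
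paper, as is the mean--variance computation for the right-hand side. They bound the cross
term by the inequality
\begin{equation}\label{eq:interp}
 \ip{\nabla h(x)-\nabla h(x')}{x-x'}\ge
 \frac{\mu L\|x-x'\|^2+\|\nabla h(x)-\nabla h(x')\|^2}{L+\mu}
\end{equation}
for $L$-smooth, $\mu$-strongly convex $h$, which they quote from the literature. They then
take expectations on both sides, insert the recursion for the stored gradients, and compare
two contraction factors. The analogue of \eqref{eq:interp} for $g_i$ can fail whenever
$L>\mu$ (see Section~\ref{sec:conv}). Our proof uses only Lemma~\ref{lem:mono} and
Assumption~\ref{asm:lip} in its place. Since it bounds the whole Lyapunov function for each
$j$, it also needs no separate recursion and no comparison of rates.
Table~\ref{tab} summarizes these differences.

Two further analyses replace smoothness by a similarity condition. Sadiev, Condat and
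Richt\'arik~\cite{scr} cover monotone operators, but under Assumptions~\ref{asm:strong}
and~\ref{asm:lip} their bound is $\mathcal{O}((n+\kappa^2)\log(1/\epsilon))$. Condat,
Gasanov and Richt\'arik \cite[Theorem~3.3]{cgr} obtain an accelerated rate for convex
minimization with a three-term Lyapunov function. Its weights share the gain from strong
convexity equally between the iterate and the memory, as inequality \eqref{eq:key} below
does.

\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs of linear convergence for Point SAGA.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & Luo et al.~\cite{luo} & Condat--Richt\'arik~\cite{cr} & This paper\\
\midrule
Applies to problem \eqref{prob} & yes & no & yes\\
Lemmas on the proximal operator & two & none & none\\
Uses inequality \eqref{eq:interp} & no & yes & no\\
Separate recursion for stored gradients & yes & yes & no\\
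\bottomrule
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:conv}

Let $\E_k$ denote the expectation over the index drawn at iteration $k$, given the past.
The case $\gamma=\gamma_*$ of the following statement contains \cite[Theorem~2]{luo}. The
smaller step sizes and the term $\gamma^2\|\bar g^k\|^2$ come at no extra cost.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:strong} and~\ref{asm:lip} hold, and let
\[
 0<\gamma\le\gamma_*=\frac{\sqrt{(n-1)^2\mu^2+4L^2n}-(n-1)\mu}{2L^2n},\qquad
 c=\frac{n\gamma^2}{1-(n-1)\mu\gamma},\qquad \alpha=\frac1{1+\mu\gamma}.
\]
Then $0<c\le 1/L^2$, and along Algorithm~\ref{alg} the Lyapunov function
\[
 T^k=\|z^k-z^*\|^2+\frac cn\sum_{i=1}^n\|g_i(z_i^k)-g_i(z^*)\|^2
\]
satisfies
\begin{equation}\label{eq:main}
 \E_k[T^{k+1}]\le\alpha\big(T^k-\gamma^2\|\bar g^k\|^2\big)\le\alpha T^k .
\end{equation}
\end{thm}

Iterating \eqref{eq:main} gives \cite[Corollary~1]{luo}, together with an explicit rate.

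\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:main} with $\gamma=\gamma_*$,
\[
 \E\|z^k-z^*\|^2\le\alpha^k(1+cL^2)\|z^0-z^*\|^2
 \le 2\Big(1-\frac1{n+\kappa\sqrt n}\Big)^k\|z^0-z^*\|^2 .
\]
\end{cor}

Thus $k\ge(n+\kappa\sqrt n)\log(2/\epsilon)$ iterations suffice for
$\E\|z^k-z^*\|^2\le\epsilon\|z^0-z^*\|^2$.

The following example shows that the proof loses nothing. Given $L\ge\mu$, put
$\omega=\sqrt{L^2-\mu^2}$ and let every component be
\[
 f_i(x,y)=\tfrac\mu2x^2+\omega xy-\tfrac\mu2y^2,\qquad x,y\in\R .
\]
Then $z^*=0$, and the linear map $g_i(z)=(\mu x+\omega y,\ \mu y-\omega x)$ satisfies
$\ip{g_i(z)}{z}=\mu\|z\|^2$ and $\|g_i(z)\|=L\|z\|$. Both assumptions hold. For
$\gamma=\gamma_*$ we have $c=1/L^2$, so \eqref{eq:key}, the only estimate in the proof,
is an equality. Hence the first inequality in \eqref{eq:main} is an equality at every
iteration. In the same example, the analogue of \eqref{eq:interp} would read
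$\mu\|z\|^2\ge L\|z\|^2$, which is false for $L>\mu$.

\section{Extensions}\label{sec:ext}

\subsection{Convex minimization}

The proof of Theorem~\ref{thm:main} uses the assumptions and the bound on $\gamma$ only to
obtain $c>0$ and \eqref{eq:key}. Suppose that there is no variable $y$. In the notation of
Appendix~\ref{app:main}, smooth convex functions satisfy $\ip{u'}{e'}\ge\|e'\|^2/L$
\cite[Theorem~2.1.5]{nesterov}. Adding Lemma~\ref{lem:mono} gives \eqref{eq:key} with
$c=1/(\mu L)$. This value of $c$ corresponds to the positive root of
$n\mu L\gamma^2+(n-1)\mu\gamma=1$, which is Defazio's step size. So the same lines prove
\cite[Theorem~5]{defazio}.

\subsection{Non-smooth case}

Now let each $f_i$ be finite, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in
$y$, but not necessarily differentiable. Let
$G_i(z)=\partial_xf_i(z)\times\partial_y(-f_i)(z)$ be the product of the subdifferentials.
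By the sum rule, there are $g_i^*\in G_i(z^*)$ with $\sum_ig_i^*=0$. The algorithm stores
vectors $g_i^k\in G_i(z_i^k)$ in place of $g_i(z_i^k)$. After the step
$z^{k+1}=\prox^\gamma_{f_j}(w)$, it records $g_j^{k+1}=(w-z^{k+1})/\gamma\in G_j(z^{k+1})$,
as in \cite{defazio}.

\begin{thm}\label{thm:nonsmooth}
In this setting, let $B,R>0$ satisfy $\|z^0-z^*\|\le R$ and $\|g_i^0-g_i^*\|\le B$ for all
$i$. With $\gamma=R/(B\sqrt n)$, the average $\bar z^K=\frac1K\sum_{k=1}^Kz^k$ satisfies
\[
 \E\|\bar z^K-z^*\|^2\le\frac{\sqrt n\,BR}{\mu K}.
\]
\end{thm}

For the same step size, \cite[Theorem~3]{luo} gives the larger bound
$(2\sqrt nBR/\mu+R^2)/K$.

\section{Conclusion and Future Works}\label{sec:concl}

The contraction theorem for Point SAGA on saddle-point problems follows from expanding one
square and taking one average, with no loss in any constant. Our example shows that the
one-step estimate is exact for this Lyapunov function. It does not show that $\alpha$ is the
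best asymptotic rate, and we leave the exact worst-case rate open.

\begin{thebibliography}{9}

\bibitem{pb} B.~Palaniappan and F.~Bach.
Stochastic variance reduction methods for saddle-point problems.
In \emph{Advances in Neural Information Processing Systems}, pages 1416--1424, 2016.

\bibitem{luo} L.~Luo, C.~Chen, Y.~Li, G.~Xie and Z.~Zhang.
A stochastic proximal point algorithm for saddle-point problems.
arXiv:1909.06946, 2019.

\bibitem{defazio} A.~Defazio.
A simple practical accelerated method for finite sums.
In \emph{Advances in Neural Information Processing Systems}, pages 676--684, 2016.

\bibitem{cr} L.~Condat and P.~Richt\'arik.
A simple linear convergence analysis of the Point-SAGA algorithm.
arXiv:2405.19951, 2024.

\bibitem{rock} R.~T.~Rockafellar.
Monotone operators associated with saddle-functions and minimax problems.
In \emph{Nonlinear Functional Analysis}, Proc.\ Sympos.\ Pure Math.\ 18, Part~1,
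pages 241--250. American Mathematical Society, 1970.

\bibitem{hofmann} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien and B.~McWilliams.
Variance reduced stochastic gradient descent with neighbors.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{scr} A.~Sadiev, L.~Condat and P.~Richt\'arik.
Stochastic proximal point methods for monotone inclusions under expected similarity.
arXiv:2405.14255, 2024.

\bibitem{cgr} L.~Condat, E.~Gasanov and P.~Richt\'arik.
The stochastic multi-proximal method for nonsmooth optimization.
arXiv:2505.12409, 2025.

\bibitem{nesterov} Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

\begin{proof}
Subtracting the second inequality of Assumption~\ref{asm:strong} from the first gives
\[
 f_i(x',y)-f_i(x,y')\ge\ip{g_i(z)}{z'-z}+\tfrac\mu2\|z'-z\|^2 .
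\]
Exchanging $z$ and $z'$ changes the sign of the left-hand side. The sum of the two
inequalities is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $\gamma_*$ is the positive root of $nL^2\gamma^2+(n-1)\mu\gamma=1$, we have
$1-(n-1)\mu\gamma\ge nL^2\gamma^2$, that is, $0<c\le1/L^2$. Put
$\lambda=\gamma^2+\mu\gamma c$. The definition of $c$ can then be written in either of the
forms
\begin{equation}\label{eq:c}
 (1+\mu\gamma)\frac cn=\lambda,\qquad \gamma^2+(n-1)\lambda=c .
\end{equation}
Denote the errors before and after the step by
\[
 u=z^k-z^*,\quad e_i=g_i(z_i^k)-g_i(z^*),\qquad
 u'=z^{k+1}-z^*,\quad e'=g_j(z^{k+1})-g_j(z^*).
\]
The $e_i$ have mean $\bar g^k$, and \eqref{eq:iter} reads
$u'+\gamma e'=u+\gamma(e_j-\bar g^k)$. We have $\ip{u'}{e'}\ge\mu\|u'\|^2$ by
Lemma~\ref{lem:mono} and $\|u'\|^2\ge c\|e'\|^2$ by Assumption~\ref{asm:lip}, so
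\begin{equation}\label{eq:key}
 \mu\|u'\|^2+\mu c\|e'\|^2\le2\ip{u'}{e'} .
\end{equation}
Hence, for every $j$,
\begin{align*}
 (1+\mu\gamma)T^{k+1}
 &=(1+\mu\gamma)\|u'\|^2+(\gamma^2+\mu\gamma c)\|e'\|^2+\lambda\sum_{i\ne j}\|e_i\|^2
   &&\text{by \eqref{eq:c}}\\
 &\le\|u'+\gamma e'\|^2+\lambda\sum_{i\ne j}\|e_i\|^2
   &&\text{by \eqref{eq:key}}\\
 &=\|u+\gamma(e_j-\bar g^k)\|^2+\lambda\sum_{i\ne j}\|e_i\|^2
   &&\text{by \eqref{eq:iter}.}
\end{align*}
Average over $j$. The vector $e_j-\bar g^k$ has mean zero and mean square
$\frac1n\sum_i\|e_i\|^2-\|\bar g^k\|^2$, and each index $i$ occurs in $n-1$ of the sums.
By \eqref{eq:c},
\[
 (1+\mu\gamma)\,\E_k[T^{k+1}]
 \le\|u\|^2+\frac{\gamma^2+(n-1)\lambda}{n}\sum_{i=1}^n\|e_i\|^2-\gamma^2\|\bar g^k\|^2
 =T^k-\gamma^2\|\bar g^k\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Theorem~\ref{thm:main} gives $\E\|z^k-z^*\|^2\le\E[T^k]\le\alpha^kT^0$. Since $z_i^0=z^0$,
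Assumption~\ref{asm:lip} gives $T^0\le(1+cL^2)\|z^0-z^*\|^2$, and $cL^2\le1$. Finally,
$t=1/(\mu\gamma_*)$ solves $t^2=(n-1)t+n\kappa^2$, so
\[
 t=\frac{n-1}{2}+\sqrt{\frac{(n-1)^2}{4}+n\kappa^2}\le n-1+\kappa\sqrt n,
 \qquad \alpha=1-\frac1{1+t}\le1-\frac1{n+\kappa\sqrt n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:nonsmooth}}

\begin{proof}
Keep $u$ and $u'$ as in Appendix~\ref{app:main}, and put $e_i=g_i^k-g_i^*$ and
$e'=g_j^{k+1}-g_j^*$. The choice of $g_j^{k+1}$ gives
$u'+\gamma e'=u+\gamma(e_j-\bar g^k)$ again. The proof of Lemma~\ref{lem:mono} applies
unchanged to subgradients, so $\ip{u'}{e'}\ge\mu\|u'\|^2$. For
$H^k=\|z^k-z^*\|^2+\gamma^2\sum_i\|g_i^k-g_i^*\|^2$, it follows that
\[
 H^{k+1}+2\mu\gamma\|u'\|^2\le\|u+\gamma(e_j-\bar g^k)\|^2+\gamma^2\sum_{i\ne j}\|e_i\|^2 .
\]
As in Appendix~\ref{app:main}, the right-hand side has average
$H^k-\gamma^2\|\bar g^k\|^2\le H^k$ over $j$. Taking expectations and summing over
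$k=0,\dots,K-1$, we obtain
\[
 2\mu\gamma\sum_{k=1}^K\E\|z^k-z^*\|^2\le H^0\le R^2+n\gamma^2B^2=2R^2 .
\]
By convexity of the squared norm,
$\E\|\bar z^K-z^*\|^2\le R^2/(\mu\gamma K)=\sqrt n\,BR/(\mu K)$.
\end{proof}

\end{document}
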